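\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\pbb}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{thm}{Theorem}
\newtheorem{corl}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\begin{document}

\title{Fundamental Limits of Pooled-DNA Sequencing with Template Mutagenesis: Aligned Reads of Length $\Theta(\log\log G)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pooled-DNA sequencing, the genomes of $M$ closely related individuals are assembled from untagged reads aligned to a reference of length $G$. Najafi et al.\ showed that the reads must bridge every region on which two individuals agree, which forces a read length of order $\log G$. We determine how far this limit falls when the pooled molecules are randomly mutated before amplification. We keep the assumptions of independent SNPs, equal abundances and known read positions, and let every base of every molecule undergo an independent symmetric substitution at a fixed rate. For fixed $M$, the critical read length is $(2/H_2)\log\log G$, where $H_2$ is the R\'enyi entropy of order two of the substitution. Below this length every assembler fails, whatever the depth and the number of molecules. For noiseless reads of length $(\log G)^{o(1)}$, we also find the least number of molecules and the least depth to first order, and show that one greedy algorithm attains all three minima together. Substitution errors in the reads leave the critical length unchanged, provided that polylogarithmic depth is available. The critical length is also determined for pools of polylogarithmic size.
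\end{abstract}

\section{Introduction}

Many biological samples contain several nearly identical DNA sequences. Examples are the homologous chromosomes of a cell and the strains of a microbial species. These sequences differ mainly at Single Nucleotide Polymorphisms (SNPs), and a read carries no label naming the sequence it came from. Assembling all of them from one set of reads is the problem of pooled-DNA sequencing.

Najafi et al.\ \cite{najafi} identified the main obstacle. If two individuals agree on a region that no read bridges, their continuations beyond that region can be exchanged without changing the reads. When two individuals differ at a small fraction $\mu$ of the $G$ sites, reads of length about $(\log G)/\mu$ are therefore needed. For human parameters this is about $10^5$ bases. The same work shows that, with enough depth, sequencing errors cost little in read length.

Errors that occur \emph{before} amplification have a different effect. They are inherited by all reads of a molecule, and so they distinguish molecules that were identical. Such errors can be introduced on purpose, by treating the whole pool with a mutagen. The individuals never have to be separated or tagged.

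This idea is well established. Sequencing aided by mutagenesis was studied by Keith et al.\ \cite{keith}. Levy and Wigler \cite{levy} showed by simulation that template mutagenesis connects variants across long identical regions, assuming error-free and perfectly mapped reads. Laboratory protocols are given in \cite{kumar,li}. To our knowledge, this literature contains neither the scaling of the required read length with $G$ nor a lower bound valid for all assemblers. On the theoretical side, Motahari, Bresler and Tse \cite{mbt} found the critical read length for de novo assembly of one i.i.d.\ genome. It is $2\log G$ divided by the R\'enyi entropy of a base, and greedy merging attains it. Noisy reads are treated in \cite{mrtm}, and several independent genomes in \cite{levick}. In \cite{kamath}, the optimal coverage for phasing is found when mate-pair reads already link different SNPs. The models of \cite{mbt,mrtm,levick,kamath} contain no mutations shared by the reads of a molecule.

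Our aim is to find exactly how much mutagenesis can gain. Applying the bridging criterion of \cite{najafi} to the mutated molecules improves only the constant in front of $\log G$. We show that, when read positions are known as in \cite{najafi}, the correct order is $\log\log G$, and we give the constant. The reason is that the molecules need not be reconstructed. It is enough to follow most of about $\log G$ molecules over stretches of about $\log G$ bases. The lower bound has to exclude every statistical use of the reads, for any number of molecules. We obtain it by showing that the molecules are shuffled beyond recovery as they cross a long SNP-free region.

Section \ref{sec:model} describes the model and Section \ref{sec:results} summarizes the results. Section \ref{sec:noiseless} gives necessary and sufficient conditions for noiseless reads and a fixed pool. Section \ref{sec:noisy} treats noisy reads and growing pools, and Section \ref{sec:conclusion} concludes. The shuffling estimate is proved in the Appendix.

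\section{Basic Definitions and Notations}
\label{sec:model}

Logarithms are natural, and we write
\[
g=\log G .
\]
All limits are taken as $G\to\infty$. The parameters $p$, $\theta$, $\epsilon$ and the law of the allele frequencies, defined below, stay fixed.

\subsection{Population Structure}

We identify the four bases with $\mathbb{Z}_4$ and record each base as its difference from the reference. Each site in $\{1,\dots,G\}$ is a SNP independently with probability $p\in(0,1)$. Each SNP receives an independent frequency vector $\mathbf{q}=(q_b)_{b\in\mathbb{Z}_4}$ from a fixed law, and the $M\ge2$ individuals draw their alleles from $\mathbf q$ independently. The resulting genomes $X=(X_1,\dots,X_M)$ vanish at all other sites. We assume that $\eta=\E\sum_b q_b^2<1$. Two individuals then differ at a given site with probability $\mu=p(1-\eta)>0$. This is the population model of \cite{najafi} with discrete sites. To remove edge effects, we attach $G$ SNP-free sites to each end of the genome.

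\subsection{Sequencing Method}

The pool contains $K$ molecules of each individual, called \emph{templates}. There are $N=MK$ templates, and template $k$ belongs to individual $m(k)=\lceil k/K\rceil$. Mutagenesis turns it into
\[
Y_k=X_{m(k)}+Z_k ,
\]
where the entries $Z_k(u)$ are independent with law
\[
P=\left(1-\theta,\tfrac\theta3,\tfrac\theta3,\tfrac\theta3\right),\qquad 0<\theta<\tfrac34 .
\]
We write $P^L$ for the product law on words of length $L$.

The pool is then amplified and sequenced. The number $R_k(u)$ of reads of template $k$ that start at site $u$ is Poisson with mean $\lambda$, independently for all $k$ and $u$. Such a read reports $u$ and the word $Y_k[u,u+L)$, but not $k$ or $m(k)$. The depth per individual is $K\lambda L$. In the noisy case, each base of each read is also replaced by a uniformly chosen different base, independently with probability $\epsilon<3/4$. Putting $\theta=\epsilon=0$ would give back the noiseless model of \cite{najafi}.

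\subsection{Assembly Problem}

The assembler receives the multiset of reads. It knows all parameters, the SNP loci and the frequency vectors. It must output the multiset $\{X_1,\dots,X_M\}$ of \emph{unmutated} genomes, and $\mathcal{E}$ is the event that it fails.

We call $L^*=L^*(G)$ the \emph{critical read length} if the following holds for every $\delta\in(0,1)$. For $L=\lceil(1+\delta)L^*\rceil$, some choice of $K$, $\lambda$ and assembler gives $\pbb{\mathcal E}\to0$. For $L\le(1-\delta)L^*$, every choice gives $\pbb{\mathcal E}\to1$.

The results involve three positive quantities:
\[
\Phi(s)=-\log\sum_b P(b)^{1+s}\quad(s>0),\qquad H_2=\Phi(1),\qquad
B=-\log\Big(2\sqrt{\theta(1-\theta)/3}+\tfrac{2\theta}{3}\Big).
\]
Here $B$ is the Bhattacharyya distance between $P$ and any other translate of $P$.

\section{Summary of Results}
\label{sec:results}

Let $M$ be fixed and consider noiseless reads of length $L=(\log G)^{o(1)}$. Theorem \ref{thm:main} shows that reliable assembly requires, to first order,
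\begin{equation}
BK\ \ge\ \log G
\qquad\text{and}\qquad
\min\left\{\lambda,\tfrac12H_2\right\}L\ \ge\ \log\log G .
\label{eq:conditions}
\end{equation}
We call these the \emph{template condition} and the \emph{linking condition}. With any fixed margin they are also sufficient, as long as $K\le(\log G)^{1+o(1)}$. Hence the least read length, number of templates and depth are
\[
L\sim\frac{2\log\log G}{H_2},\qquad
K\sim\frac{\log G}{B},\qquad
K\lambda L\sim\frac{\log G\,\log\log G}{B},
\]
and all three are attained together. None of them depends on the SNP statistics to first order. Without mutagenesis, read length and depth are both of order $\log G$. The read length thus falls exponentially, while the depth rises by a factor of order $\log\log G$. Since $H_2$ increases to $\log4$ as $\theta\to3/4$, the infimum of the critical read length over all mutation rates is $\log_2\log G$.

Theorem \ref{thm:noisy} allows noisy reads and larger pools. When the template condition holds and there are $N=(\log G)^{\nu+o(1)}$ templates in total, the threshold for $L$ is $\ell(\nu)\log\log G$, where
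\begin{equation}
\ell(\nu)=\min_{0<s\le1}\frac{1+s\nu}{\Phi(s)} .
\label{eq:ell}
\end{equation}
It does not depend on $\epsilon$, and polylogarithmic depth attains it. It increases with $\nu$, so molecules beyond those required by the template condition make assembly harder. For $M=(\log G)^{\alpha+o(1)}$, the critical read length is $\ell(1+\alpha)\log\log G$.

Two assumptions inherited from \cite{najafi} deserve emphasis. First, the lower bounds on $L$ and on the depth use the equality of abundances. Second, read positions are given. Reads of length $\log\log G$ could not be mapped from their content, so our thresholds measure the cost of separating the individuals and exclude the cost of mapping. Note \ref{note:map} gives a sufficient length when the reads must also be mapped. Finally, the results are asymptotic, and their lower-order terms depend on $\mu$.

\section{Assembly Analysis: Noiseless Reads}
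\label{sec:noiseless}

\begin{thm}[Necessary and Sufficient Conditions]
\label{thm:main}
Fix $M\ge2$ and $\delta\in(0,1)$, and let $\epsilon=0$. Let $K$, $\lambda$ and $L$ depend on $G$, with $L=g^{o(1)}$.
\begin{itemize}
\item[(i)] If $BK\le(1-\delta)g$ or $\min\{\lambda,H_2/2\}L\le(1-\delta)\log g$, then every assembler has $\pbb{\mathcal E}\to1$.
\item[(ii)] If $BK\ge(1+\delta)g$, $\min\{\lambda,H_2/2\}L\ge(1+\delta)\log g$ and $K\le g^{1+o(1)}$, then a polynomial-time assembler has $\pbb{\mathcal E}\to0$.
\end{itemize}
\end{thm}

We prove the necessity of each condition and then give the algorithm. Whenever a proof splits into cases that depend on $G$, we pass to a subsequence on which one case holds.

\subsection{Necessity of the Template Condition}

\begin{lemma}
\label{lem:allele}
If $BK\le(1-\delta)g$, then every assembler has $\pbb{\mathcal E}\to1$, for all $M$, $\lambda$, $L$ and $\epsilon$.
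\end{lemma}

\begin{proof}
Reveal all templates and their owners. The sites then pose $G$ independent copies of one estimation problem. So $X_1$ is found with probability at most $(1-e_K)^G$, where $e_K$ is the least error probability at one site. Since $\eta<1$, there are bases $b\ne b'$ and a constant $c>0$ such that a site is a SNP with $q_b,q_{b'}\ge c$ with probability at least $c$. Hence
\[
e_K\ge c^2\sum_{y\in\mathbb{Z}_4^K}\min\Big\{\prod_iP(y_i-b),\ \prod_iP(y_i-b')\Big\}.
\]
By Chernoff's theorem \cite{chernoff}, the sum equals $e^{o(K)}(\min_{0\le s\le1}F(s))^K$, where $F(s)=\sum_{y\in\mathbb{Z}_4}P(y-b)^sP(y-b')^{1-s}$. The function $F$ is convex and symmetric about $1/2$, so its minimum is $e^{-B}$. Therefore $Ge_K\to\infty$.
\end{proof}

\subsection{Necessity of the Linking Condition}

Exchanging two sequences at a common substring is the classical source of ambiguity in assembly \cite{ukkonen,najafi}. Here a single exchange of two templates does no harm, because the other templates still link the two sides. We have to control the accumulated effect of many exchanges.

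At a site $u$ we define two partitions of the templates.
\begin{itemize}
\item In the \emph{collision partition}, $k$ and $k'$ are in the same class if $Z_k$ and $Z_{k'}$ agree on $[u,u+L)$.
\item In the \emph{gap partition}, the templates with no read starting in $[u-L,u)$ form one class, and every other template is alone.
\end{itemize}
Both are exchangeable, meaning that their laws are invariant under relabeling of $\{1,\dots,N\}$.

An exchangeable partition $\Pi$ defines a shuffle. Let $\Pi_1,\dots,\Pi_T$ be independent copies of $\Pi$. Given these, draw independent permutations $\pi_j$, each uniform among those that map every class of $\Pi_j$ to itself. Put $\sigma_j=\pi_j\circ\dots\circ\pi_1$ and
\[
\xi_T=\E\, d_{\rm TV}\Big(\text{law of }m\circ\sigma_T^{-1}\text{ given }\Pi_1,\dots,\Pi_T,\ \ U\Big).
\]
Here $U$ is the uniform law on the maps $\{1,\dots,N\}\to\{1,\dots,M\}$ that take each value $K$ times. Thus $\xi_T$ is small when the owners are well mixed, even for an observer who knows the partitions.

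\begin{lemma}
\label{lem:switch}
Let $c_0=1/(4\log\frac1{1-p})$ and $T=\lfloor c_0g/L\rfloor\ge 1$. If $\xi_T\to0$ for the collision partition or for the gap partition, then every assembler has $\pbb{\mathcal E}\to1$. This remains true if the reads are noisy or shorter than $L$.
\end{lemma}

\begin{proof}
The assembler can add sequencing noise by itself, so we take $\epsilon=0$.

\emph{One region.} Fix $X$ and a SNP-free interval $I$ of length $2LT$. Let $X'$ be obtained by exchanging individuals $1$ and $2$ to the right of $I$. We claim that the laws of the reads under $X$ and $X'$ are within total variation distance $2\xi_T$.

Divide $I$ into $T$ intervals of length $2L$, with midpoints $u_1<\dots<u_T$. Let $\omega$ be the array whose $k$th row is $\omega_k=(Z_k(u),R_k(u))_u$. Let $\Pi_j$ be its partition of the chosen kind at $u_j$. These partitions depend on disjoint sets of sites, so they are independent.

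To \emph{splice} an array at $u$, draw a uniform permutation $\pi$ that preserves each class of its partition at $u$, and replace row $k$ by row $\pi(k)$ from site $u$ onward. Splicing preserves the law of the array. Indeed, fix a partition and a permutation $\pi$ that preserves its classes. The replacement by this $\pi$ preserves the product measure, and it leaves invariant the event that this partition occurs at $u$. Summing over partitions and averaging over $\pi$ proves the assertion.

Splice $\omega$ at $u_1,\dots,u_T$ in turn, and generate the reads from the resulting array $\tilde\omega$. They have the correct law. Row $k$ of $\tilde\omega$ equals $\omega_{\sigma_j(k)}$ on $[u_j,u_{j+1})$, where $u_{T+1}=\infty$ and, given $\omega$, the $\sigma_j$ form the shuffle defined by $\Pi_1,\dots,\Pi_T$.

A splice never changes a read that starts before it. For the collision partition, the exchanged rows have the same mutations on the next $L$ sites. For the gap partition, they have no read that crosses the splice. It follows that the reads starting before $u_1$ are those generated by $\omega$. The same is true of the multiset of reads starting in $[u_1,u_T)$, since these lie in $I$, where all individuals agree. The remaining reads are obtained by applying row $\omega_k$ to individual $m(\sigma_T^{-1}(k))$, for each $k$.

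Under $X$, the reads are therefore a function of $\omega$ and $m\circ\sigma_T^{-1}$. Under $X'$ they are the same function, with the values $1$ and $2$ of $m\circ\sigma_T^{-1}$ exchanged. This exchange preserves $U$, and the claim follows.

\emph{Many regions.} Fix $r$ and divide $\{1,\dots,G\}$ into $2r+1$ nearly equal parts. An interval of length $2LT$ is SNP-free with probability at least $G^{-1/2}$. So, with probability $1-o(1)$, each even-numbered part contains such an interval. Let $I_1,\dots,I_r$ be the first ones. For $S\subseteq\{1,\dots,r\}$, let $X^S$ result from making the exchange after each $I_i$ with $i\in S$.

Given the loci and the frequencies, $X^S$ has the same law as $X$. With probability $1-o(1)$, $X_1$ and $X_2$ differ in every odd-numbered part, and then the $2^r$ multisets $X^S$ are distinct. Write $\mathbb{P}_X$ for the law of the assembler's output given $X$, the loci and the frequencies. By the claim,
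\begin{align*}
1-\pbb{\mathcal E}&=2^{-r}\sum_S\E\,\mathbb{P}_{X^S}\{\text{output}=X^S\}+o(1)\\
&\le2^{-r}\,\E\sum_S\mathbb{P}_{X}\{\text{output}=X^S\}+2r\xi_T+o(1)\ \le\ 2^{-r}+o(1).
\end{align*}
Since $r$ is arbitrary, the lemma follows.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:mix}
Let $\Pi$ be an exchangeable partition, and let $\gamma$ be the probability that template $1$ is not alone in its class.
\begin{itemize}
\item[(a)] There is an absolute constant $c_1>0$ such that $\xi_T\le N\exp(-c_1\gamma T/\log N)$.
\item[(b)] If $\Pi$ never has more than $Q$ classes, then $\xi_T\le N^{3/2}(Q/K)^{T/2}$.
\end{itemize}
\end{lemma}

The two bounds together give a criterion with no upper restriction on $K$.

\begin{lemma}
\label{lem:criterion}
Let $L=g^{o(1)}$ and $M\le g^{O(1)}$. Suppose that $\gamma\ge g^{-1+c}$ for a constant $c>0$ and for one of the two partitions. Then every assembler that uses reads of length at most $L$ has $\pbb{\mathcal E}\to1$, for any $\epsilon$.
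\end{lemma}

\begin{proof}
In Lemma \ref{lem:switch} we have $T=g^{1-o(1)}$. If $K\ge\max\{M,16^L\}$, use the collision partition, which has at most $4^L\le\sqrt K$ classes. Lemma \ref{lem:mix}(b) gives $\xi_T\le K^{3-T/4}\to0$. Otherwise $\log N=g^{o(1)}$, and Lemma \ref{lem:mix}(a) gives $\xi_T\le\exp(g^{o(1)}-g^{c-o(1)})\to0$.
\end{proof}

For $N\ge2$ and $x\in[0,1]$ we have $1-(1-x)^{N-1}\ge\frac14\min\{1,Nx\}$. The two partitions therefore satisfy
\begin{equation}
\gamma_{\rm gap}\ge\tfrac14e^{-\lambda L}\min\{1,Ne^{-\lambda L}\},\qquad
\gamma_{\rm col}\ge\tfrac14\sum_wP^L(w)\min\{1,NP^L(w)\}.
\label{eq:gamma}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:allele}, we may assume that $BK\ge g/2$ and that
\[
x:=\max\{e^{-\lambda L},e^{-H_2L/2}\}\ge g^{-1+\delta}.
\]
Then $Nx\ge1$ for large $G$. If $x=e^{-\lambda L}$, then \eqref{eq:gamma} gives $\gamma_{\rm gap}\ge x/4$. Otherwise $\sum_wP^L(w)^2=x^2$. In that case every $P^L(w)$ is at most $x$, so $\min\{1,NP^L(w)\}\ge P^L(w)/x$, and \eqref{eq:gamma} gives $\gamma_{\rm col}\ge x/4$. Lemma \ref{lem:criterion} applies in both cases.
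\end{proof}

\begin{note}
The protocol of \cite{li} also sequences an unmutated library. For fixed $M$, adding such a library, with equal abundances, the same $L$ and any depth, does not lower the critical read length. To see this, take $L=\lfloor(1-\delta)(2/H_2)\log g\rfloor$, with reads of at most this length. The law of the extra reads is the same under $X$ and $X'$. So the proof above applies when $K>g/L^2$, since then $Nx\ge1$. When $K\le g/L^2$, an interval of length $L$ is SNP-free and unmutated in every template with probability $G^{-o(1)}$. Each even-numbered part then contains such an interval with probability $1-o(1)$. From the start of the first one onward, exchange individuals $1$ and $2$, together with their mutations and read counts. This preserves the joint law, the chosen intervals and all reads. The success probability is again at most $2^{-r}+o(1)$.
\end{note}

\subsection{Sufficiency: The Greedy Algorithm}

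As in \cite{najafi}, we recover the genomes on overlapping segments and then join the pieces. Let $D=\lceil g\log g\rceil$. Cover $\{1,\dots,G\}$ by at most $G$ subintervals of length $2D$, called \emph{segments}, such that consecutive ones share at least $D$ sites. A list of strings on a segment is \emph{$\beta$-good} if it consists of the restrictions of at least $(1-\beta)K$ templates of each individual, together with at most $\beta K$ arbitrary strings. The entries carry no labels.

\begin{lemma}
\label{lem:consensus}
Let $BK\ge(1+\delta)g$ and $N\le g^{O(1)}$. There are a constant $\beta=\beta(\delta,\theta)>0$ and a polynomial-time procedure with the following property. With probability $1-o(1)$, it outputs the genomes from every input that consists of a $\beta$-good list for each segment.
\end{lemma}

\begin{proof}
Two templates of one individual agree at a site of $\{1,\dots,G\}$ with probability $e^{-H_2}$. For different individuals the probability is $e^{-H_2}-\mu(1-4\theta/3)^2$. Call two strings on a segment \emph{close} if their fraction of agreements exceeds the average of these two numbers. The sites are independent and $D/g\to\infty$. Hoeffding's inequality and a union bound therefore give, with probability $1-o(1)$:
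\begin{itemize}
\item on every segment, two templates are close exactly when they have the same owner;
\item on every overlap of consecutive segments, the $M$ genomes are distinct.
\end{itemize}

Next fix a site, an individual and a wrong base. Let $V$ be the number of templates of this individual that show the true base, minus the number that show the wrong base. With $e^{t}=\sqrt{3(1-\theta)/\theta}>1$ we have $\E e^{-tV}=e^{-BK}$, and so
\[
\pbb{V\le2\beta K}\le e^{-(B-2\beta t)K}.
\]
Choose $\beta\in(0,1/4)$ with $(B-2\beta t)(1+\delta)>B$. With probability $1-o(1)$, all $3MG$ of these margins exceed $2\beta K$.

For each entry of a list, the procedure takes the sitewise plurality of all entries close to it. If the entry is a template of individual $i$, the voters are the templates of $i$, with at most $\beta K$ removed and at most $\beta K$ strings added. The result is then $X_i$ on that segment. Hence the results that occur more than $K/2$ times are exactly the $M$ genomes on the segment. They match in a unique way across each overlap.
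\end{proof}

The lists must be good on all segments at once. For this we need a tail bound on the number of local failures. A \emph{cell} is a pair $(k,t)$ of a template and an integer \emph{index}. Fix an integer $n\ge2$, and suppose that the cells carry independent random variables $\zeta_{k,t}$. A \emph{defect} is an event that names one or two cells and is determined by the variables $\zeta_{k,t+i}$, $0\le i<n$, where $(k,t)$ runs over the named cells.

\begin{lemma}
\label{lem:count}
Fix $n$ and $\beta'>0$, and let $BK\ge g$. Consider a family of defects whose probabilities sum to at most $\Lambda=o(K)$. With probability $1-G^{-\omega(1)}$, every subfamily of occurring defects that names each cell at most $n$ times has at most $\beta'K$ members.
\end{lemma}

\begin{proof}
In such a subfamily, each member shares variables with at most $4n^2$ members, itself included. If the subfamily has more than $\beta'K$ members, it therefore contains $a=\lceil\beta'K/(4n^2)\rceil$ members with disjoint sets of variables. Defects with disjoint sets of variables are independent. By a union bound, the probability is at most $\Lambda^a/a!\le(e\Lambda/a)^a=G^{-\omega(1)}$.
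\end{proof}

The algorithm applies the greedy merging of \cite{mbt,najafi} to reads trimmed to a coarse grid. In our regime greedy merging does make errors, and one error can cause others. The grid limits the number of merging stages to a constant, which bounds these cascades.

Fix $n$ with $(1+\delta)\frac{n-1}{n+1}>1+\delta/2$. Put $h=\lfloor L/(n+1)\rfloor$, and call the interval $[th,(t+1)h)$ \emph{block} $t$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Trim each read that starts in block $t-1$ to the blocks $t,\dots,t+n-1$, and give it index $t$. Identify trimmed reads with the same index and content. Call the results \emph{nodes}.
\item Run stages $j=1,\dots,n-1$. In stage $j$, look for a node of some index $t$ with no successor and a node of index $t+j$ with no predecessor that agree on their $n-j$ common blocks. Link them, and repeat until no such pair remains.
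\item Each maximal chain of nodes spells a \emph{contig}. For every segment, list the restrictions of the contigs that cover it, and apply Lemma \ref{lem:consensus}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Condition on $X$ and fix a segment $J$. It is enough to show that the list of $J$ is $\beta$-good with probability $1-G^{-\omega(1)}$, uniformly in $X$ and $J$.

\emph{Defects.} Call the cell $(k,t)$ \emph{occupied} if template $k$ has a read starting in block $t-1$, and \emph{empty} otherwise. Let $\zeta_{k,t}$ record this together with $Z_k$ on block $t$. These variables are independent. Put $z=\exp(-h\min\{\lambda,H_2/2\})$. A cell is empty with probability at most $z$. By Cauchy--Schwarz, two templates agree on a block with probability at most $e^{-H_2h}\le z^2$. Since $L\to\infty$, the choice of $n$ gives
\[
z^{n-1}\le g^{-1-\delta/2}\qquad\text{for large }G .
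\]
We use two kinds of defects.
\begin{itemize}
\item A \emph{gap} at $(k,t)$: the cells $(k,t+i)$, $0<i<n$, are empty. Its probability is at most $z^{n-1}$.
\item A \emph{conflict} of $(k,t)$ with $(k',t)$, for an ordered pair $k\ne k'$: for some $1\le j<n$, the cells $(k,t+i)$ and $(k',t+i)$, $0<i<j$, are empty, and the two templates agree on blocks $t+j,\dots,t+n-1$. Its probability is at most $\sum_jz^{2(j-1)}z^{2(n-j)}\le nz^{2(n-1)}$.
\end{itemize}
Consider the defects whose index lies within $4n^2$ blocks of $J$. There are at most $3D$ such indices. Since $N=MK\le g^{1+o(1)}$, the probabilities sum to at most
\[
3D\left(Nz^{n-1}+nN^2z^{2(n-1)}\right)\le Kg^{-\delta/2+o(1)}=o(K).
\]
We work on the event of Lemma \ref{lem:count}, for a constant $\beta'$ chosen at the end. Implied constants below depend only on $n$. We trace each failure at a node meeting $J$ back to a defect, in at most $n+1$ steps that each move the index by at most $2n$. So only the defects just listed are involved.

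\emph{Shared nodes and loose ends.} There are at most $\beta'K$ gaps. Call a node \emph{shared} if it comes from two or more occupied cells. Any two of these cells are in conflict, with $j=1$. Forming disjoint pairs within each shared node uses at least two thirds of its cells. Hence only $O(\beta'K)$ cells belong to shared nodes.

A \emph{true pair} consists of two unshared nodes that come from consecutive occupied cells of one template, at index distance less than $n$. Every node has a left end and a right end. Each end belongs to at most one true pair and at most one link. Call an end \emph{loose} if it belongs to no true pair. If an end is loose, then its node is shared, or its template has a gap next to it, or the adjacent occupied cell of its template belongs to a shared node. So there are $O(\beta'K)$ loose ends.

\emph{False links.} Call a link \emph{false} if it is not a true pair. A false link made in stage $j$ is of one of three types.
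\begin{itemize}
\item[(1)] It uses a loose end. There are $O(\beta'K)$ such links.
\item[(2)] Both of its ends belong to true pairs of distance at least $j$. Say that it joins $(k,t)$ to $(k',t+j)$. Then the cells of $k$ and $k'$ with indices strictly between $t$ and $t+j$ are empty. We have $k\ne k'$, because otherwise the link would be a true pair. So $(k,t)$ is in conflict with $(k',t)$. Distinct links give distinct conflicts. A cell is named at most once in the first position and at most $n-1$ times in the second. Hence there are at most $\beta'K$ such links.
\item[(3)] One of its ends belongs to a true pair of distance $j'<j$. This end was still free after stage $j'$. So the other end of that pair had been taken by then, necessarily by a false link. Call that link the \emph{parent}.
\end{itemize}
A parent is made in an earlier stage than its child. A link has at most two children, one through each of its ends. Thus every false link descends in fewer than $n$ generations from a link of type (1) or (2), and there are $O(\beta'K)$ false links at nodes meeting $J$.

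\emph{The list.} Call a node meeting $J$ \emph{exceptional} if it is shared or has a false link. All but $O(\beta'K)$ templates have no gap near $J$ and no exceptional node. For such a template, consecutive nodes meeting $J$ form true pairs. These pairs are all linked, since an unlinked true pair has a false link at one of its ends. So some contig follows this template across $J$.

Conversely, a contig that covers $J$ and has no exceptional node follows a single template across $J$. Two contigs cannot follow the same template, since both would contain its nodes that cover the midpoint of $J$. Contigs are node-disjoint, so only $O(\beta'K)$ of them contain an exceptional node. The list is therefore $\beta$-good when $\beta'$ is small enough.
\end{proof}

\begin{note}
\label{note:map}
Suppose that read positions are not given, that the reference is uniformly random and independent of the differences $Y_k$, and that $\kappa=(3/4-p-\theta)/2>0$. A window of a template differs from the reference at its own position in an expected fraction at most $p+\theta$ of the sites. Its difference from any other window of the reference is uniformly distributed. By Hoeffding's inequality, mapping each noiseless read to the nearest window makes no error with probability $1-O(NG^2e^{-2\kappa^2L})$. Reads of length $\lceil2\kappa^{-2}\log G\rceil$ can thus be mapped, and Algorithm 1 can be run on their prefixes. The factor $1/\mu$ of the bridging limit is absent in this case too.
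\end{note}

\section{Assembly Analysis: Noisy Reads and Large Pools}
\label{sec:noisy}

We now allow sequencing errors and let the pool grow. Recall the function $\ell(\nu)$ from \eqref{eq:ell}.

\begin{thm}[Read Length Threshold]
\label{thm:noisy}
Fix $\epsilon\in[0,3/4)$, $\nu\ge1$ and $\delta\in(0,1)$, and let $2\le M\le g^{O(1)}$.
\begin{itemize}
\item[(i)] If $N\ge g^{\nu-o(1)}$ and $L\le(1-\delta)\ell(\nu)\log g$, then $\pbb{\mathcal E}\to1$ for every $\lambda$ and every assembler.
\item[(ii)] Let $N\le g^{\nu+o(1)}$, $BK\ge(1+\delta)g$ and $L=\lceil(1+\delta)\ell(\nu)\log g\rceil$. If $\lambda\ge32Ng(1-4\epsilon/3)^{-2L}$, then a polynomial-time assembler has $\pbb{\mathcal E}\to0$. This lower bound on $\lambda$ is $g^{O(1)}$.
\end{itemize}
\end{thm}

\subsection{Necessity}

\begin{proof}[Proof of Theorem \ref{thm:noisy}(i)]
Put $\bar L=(1-\delta)\ell(\nu)$. Lemma \ref{lem:criterion} covers shorter reads, so we may take $L=\lfloor\bar L\log g\rfloor$. A word with $xL$ nonzero letters has probability $e^{-La(x)}$ under $P^L$, where
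\[
a(x)=-x\log(\theta/3)-(1-x)\log(1-\theta).
\]
These words have total probability at least $e^{-Ld(x)}/(L+1)$, where $d(x)$ is the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(\theta)$. Keeping the best $x$ in \eqref{eq:gamma} gives $\gamma_{\rm col}\ge g^{-\chi-o(1)}$, with
\[
\chi=\min_{0\le x\le1}\ \max_{0\le s\le1}\left[\bar Ld(x)+s\left(\bar La(x)-\nu\right)\right]
=\max_{0\le s\le1}\left[\bar L\Phi(s)-s\nu\right],
\]
where $\Phi(0)=0$. We may exchange the minimum and the maximum because the expression is convex in $x$ and affine in $s$. We then used the identity
\[
\min_x\,[d(x)+sa(x)]=-\log\left(\theta(\theta/3)^s+(1-\theta)^{1+s}\right)=\Phi(s).
\]
Since $\bar L<\ell(\nu)$, we have $\bar L\Phi(s)-s\nu<1$ for every $s\in[0,1]$. So $\chi<1$, and Lemma \ref{lem:criterion} applies.
\end{proof}

\subsection{Sufficiency: Denoising and Unique Extension}

\begin{proof}[Proof of Theorem \ref{thm:noisy}(ii)]
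\emph{Denoising.} We first recover, for every site $u$ and word $w$, the number of templates with $Y_k[u,u+L)=w$. We use the standard unbiased inverse of the error channel. Put $\rho=1-4\epsilon/3$ and
\[
\psi_w(y)=\prod_{i=1}^L\frac{\mathbf 1\{y_i=w_i\}-\epsilon/3}{\rho}.
\]
If $y$ is a noisy copy of $w'$, then $\E\psi_w(y)=\mathbf 1\{w=w'\}$. Also $|\psi_w|\le\rho^{-L}$. Let $\Psi$ be the sum of $\psi_w$ over the reads starting at $u$. Given the templates, $\Psi$ is a compound Poisson variable with rate $N\lambda$, and its mean is $\lambda$ times the desired count. For $|t|\le\rho^L$ we have
\[
\log\E e^{t(\Psi-\E\Psi)}\le N\lambda t^2\rho^{-2L}.
\]
Taking $t=\pm\rho^{2L}/(4N)$ gives
\[
\pbb{|\Psi-\E\Psi|\ge\lambda/2}\le2\exp\left(-\frac{\lambda\rho^{2L}}{16N}\right)\le2G^{-2}.
\]
There are at most $3G\cdot4^L=G^{1+o(1)}$ pairs $(u,w)$. So rounding $\Psi/\lambda$ gives all counts correctly with probability $1-o(1)$.

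\emph{Unique extension.} Take $n$, $h$ and the blocks as in Algorithm 1. The \emph{word} of a cell $(k,t)$ is $Y_k$ on blocks $t,\dots,t+n-1$. The cell is \emph{unique} if no other cell of index $t$ has the same word. The counts show which words are unique. Since $(n+1)h\le L$, they also give the next block of a unique word, and hence the word of $(k,t+1)$.

For a segment $J$, start from each unique word at the first block that meets $J$, and extend it one block at a time. Discard it if a word that is not unique appears. The resulting list consists exactly of the templates whose cells are unique at all blocks meeting $J$. By Lemma \ref{lem:consensus} and a union bound, it remains to prove the following. For a fixed individual $i$ and segment $J$, at most $\beta K$ of the cells of $i$ at these blocks fail to be unique, with probability $1-G^{-\omega(1)}$.

\emph{Counting.} Condition on $X$, and let $\zeta_{k,t}$ be $Z_k$ on block $t$. Let $s$ attain the minimum in \eqref{eq:ell}. The choice of $n$ gives
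\[
\varepsilon_0:=N^se^{-nh\Phi(s)}\le g^{s\nu+o(1)-(1+\delta/2)(1+s\nu)}\le g^{-1-\delta/2+o(1)}.
\]
For a given index $t$, let $P_k$ be the law of the word of $(k,t)$. It is a translate of $P^{nh}$ that depends on $k$ only through its owner. Call the cell \emph{heavy} if its word $w$ has $P_k(w)>1/N$, and \emph{light} otherwise. A cell is heavy with probability at most
\[
\sum_wP_k(w)\left(NP_k(w)\right)^s=\varepsilon_0 .
\]
By H\"older's inequality, the probability that it is light and has the same word as a given other cell $(k',t)$ is at most
\[
N^{s-1}\sum_wP_k(w)^sP_{k'}(w)\le N^{s-1}e^{-nh\Phi(s)}=\varepsilon_0/N .
\]
Take these two kinds of events as defects, for all $k$ with $m(k)=i$, all $k'\ne k$ and all blocks $t$ meeting $J$. Their probabilities sum to at most $6DK\varepsilon_0=o(K)$. Apply Lemma \ref{lem:count} with $\beta'=\beta/4$.

On the resulting event, individual $i$ has at most $\beta'K$ heavy cells. Group its light cells that are not unique by index and word. In a group of two or more cells, form as many disjoint pairs as possible. In a group of one cell, pair that cell with a cell of another individual that has the same index and word. These pairs are occurring defects that name each cell at most once, and there is at least one pair for every three grouped cells. So at most $3\beta'K$ light cells of $i$ are not unique. The total is at most $4\beta'K=\beta K$.
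\end{proof}

\subsection{The Critical Read Length}

\begin{corl}
\label{cor:critical}
Let $2\le M=g^{\alpha+o(1)}$ with $\alpha\ge0$ fixed, and fix $\epsilon\in[0,3/4)$. The critical read length is $\ell(1+\alpha)\log\log G$. For fixed $M$ it is $(2/H_2)\log\log G$.
\end{corl}

\begin{proof}
For sufficiency, take $K=\lceil2g/B\rceil$ in Theorem \ref{thm:noisy}(ii). For necessity, use Lemma \ref{lem:allele} if $BK\le g/2$. Otherwise $N\ge g^{1+\alpha-o(1)}$ and Theorem \ref{thm:noisy}(i) applies. Finally, $\Phi(s)/(1+s)=-\log\|P\|_{1+s}$ increases with $s$, so $\ell(1)=2/H_2$.
\end{proof}

The function $\Phi$ is concave, and $\Phi'(0)$ is the Shannon entropy $H$ of $P$. It follows that $\ell(\nu)/\nu\to1/H$ as $\nu\to\infty$. Small pools are thus governed by the R\'enyi entropy of the mutations, and large pools by their Shannon entropy.

\section{Conclusions}
\label{sec:conclusion}

With aligned reads and equal abundances, independent mutagenesis of an untagged pool lowers the critical read length from order $\log G$ to order $\log\log G$, and no choice of depth or number of molecules lowers it further. We have found the constant for all pools of polylogarithmic size, with or without substitution errors in the reads. For fixed pools and noiseless reads of length $(\log G)^{o(1)}$, we have also found the least number of molecules and the least depth.

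The depth in Theorem \ref{thm:noisy} is not claimed to be optimal, and its minimum for noisy reads or growing pools remains open. Our model also leaves out amplification bias, molecules of limited length, and mutagens that act on only one kind of base.

\appendix
\section{Proof of Lemma \ref{lem:mix}}

\begin{proof}[Proof of part (a)]
Let $f$ be a probability density with respect to the uniform measure on the permutations of $\{1,\dots,N\}$. Let $\Ent f$ be the mean of $f\log f$, and let $\|\cdot\|$ be the $L^2$ norm, both for that measure. Identify a pair $e$ with its transposition, and put $(\tau_ef)(\sigma)=f(e\circ\sigma)$ and $A_e=(1+\tau_e)/2$. We use the logarithmic Sobolev inequality for random transpositions \cite{dsc,leeyau}. It states that, for an absolute constant $C$ and a uniformly random pair $e$,
\begin{equation}
\Ent f\le CN\log N\ \E_e\big\|\tau_e\sqrt f-\sqrt f\big\|^2 .
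\label{eq:lsi}
\end{equation}
Our shuffle makes many disjoint transpositions at once, so we first extend \eqref{eq:lsi} to random matchings.

The difference $\Ent f-\Ent A_ef$ is the relative entropy of $f$ with respect to $A_ef$. Since $\sqrt{A_ef}$ is invariant under $\tau_e$, we obtain
\begin{equation}
\Ent f-\Ent A_ef\ \ge\ \big\|\sqrt f-\sqrt{A_ef}\big\|^2\ \ge\ \tfrac14\big\|\tau_e\sqrt f-\sqrt f\big\|^2 .
\label{eq:onepair}
\end{equation}
Let $e_1,\dots,e_a$ be a uniformly random sequence of disjoint pairs. Put $f_j=A_{e_j}\cdots A_{e_1}f$ and $\Delta_j=\E[\Ent f_j-\Ent f_{j+1}]$, with $\Delta_{-1}=\Delta_{-2}=0$.

Fix $0\le j<a$, and let $e$ be an independent uniform pair. Condition on which of $e_1,\dots,e_j$ meet $e$. There are $i\le2$ of them. The operators $A_{e_1},\dots,A_{e_j}$ commute, so we may reorder the pairs and assume that these are the last $i$. The conditional law is still invariant under relabeling of $\{1,\dots,N\}$. Hence each of $(e_1,\dots,e_j)$ and $(e_1,\dots,e_{j-i},e)$ is a uniform sequence of disjoint pairs. By the triangle inequality,
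\[
\big\|\tau_e\sqrt{f_j}-\sqrt{f_j}\big\|\le\big\|\tau_e\sqrt{f_{j-i}}-\sqrt{f_{j-i}}\big\|
+2\sum_{r=j-i}^{j-1}\big\|\sqrt{f_{r+1}}-\sqrt{f_r}\big\| .
\]
By \eqref{eq:onepair}, the first norm on the right has mean square at most $4\Delta_{j-i}$, and the $r$th norm in the sum has mean square at most $\Delta_r$. Removing the conditioning gives
\[
\E\big\|\tau_e\sqrt{f_j}-\sqrt{f_j}\big\|^2\le24(\Delta_j+\Delta_{j-1}+\Delta_{j-2}).
\]
Apply \eqref{eq:lsi} to each $f_j$ and sum over $j<a$. Since averaging does not increase $\Ent$,
\[
a\,\E\Ent f_a\le72\,CN\log N\,(\Ent f-\E\Ent f_a).
\]
As $a\le N/2$, there is an absolute constant $c>0$ such that
\begin{equation}
\E\Ent f_a\le\Big(1-\frac{ca}{N\log N}\Big)\Ent f .
\label{eq:matching}
\end{equation}

Let $(A_\Pi f)(\sigma)$ be the average of $f(\pi\circ\sigma)$ over the permutations $\pi$ that preserve each class of $\Pi$. Given $\Pi$, choose uniformly a largest matching whose pairs lie inside classes. Its size $a$ is at least one third of the number of elements that are not alone, so $\E a\ge\gamma N/3$. By exchangeability, the matching is uniform given $a$. Also $A_\Pi f=A_\Pi f_a$, so $\Ent A_\Pi f\le\Ent f_a$. Now \eqref{eq:matching} gives
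\[
\E\Ent A_\Pi f\le\Big(1-\frac{c\gamma}{3\log N}\Big)\Ent f .
\]
The density of $\sigma_T$ given the partitions is $A_{\Pi_T}\cdots A_{\Pi_1}f$, where $f$ is the density of the point mass at the identity and $\Ent f=\log N!\le N^2$. The partitions are independent, so the expected value of $\Ent$ for this density is at most $N^2\exp(-c\gamma T/(3\log N))$. Pinsker's and Jensen's inequalities give (a) with $c_1=c/6$.
\end{proof}

\begin{proof}[Proof of part (b)]
We follow one element at a time, conditionally on the earlier ones. This is the method used for the swap-or-not shuffle by Hoang, Morris and Rogaway \cite{hmr}.

Fix $k\le N-K$. Condition on $\Pi_1,\dots,\Pi_j$ and on $\sigma_i(k')$ for all $i\le j$ and $k'<k$. The conditional law of $\sigma_j(k)$ is supported on the set $F_j$ of the $N-k+1$ positions other than $\sigma_j(1),\dots,\sigma_j(k-1)$. Let $v_j$ be this law minus the uniform law on $F_j$. Its entries sum to zero, and its Euclidean norm satisfies $\|v_0\|_2\le1$.

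Given the moves of the earlier elements, $\pi_j$ maps $\mathcal C\cap F_{j-1}$ onto $\mathcal C\cap F_j$ by a uniform bijection, for each class $\mathcal C$ of $\Pi_j$. Hence $\|v_j\|_2=\|Wv_{j-1}\|_2$, where $W$ is the orthogonal projection that averages over the classes of $\Pi_j$ restricted to $F_{j-1}$.

The partition $\Pi_j$ is exchangeable and independent of the past. Given the past, the matrix $\E W$ therefore commutes with all permutations of $F_{j-1}$. It also fixes the constant vectors and has trace at most $Q$. So it acts on vectors with zero sum as a scalar, which is at most $(Q-1)/(N-k)\le Q/K$. Since $\|Wv\|_2^2=\langle v,Wv\rangle$, induction gives
\[
\E\|v_T\|_2^2\le(Q/K)^T,\qquad\text{and so}\qquad \E\|v_T\|_1\le\sqrt N\,(Q/K)^{T/2}.
\]
By convexity, the second bound still holds if we condition only on the partitions and the final positions $\sigma_T(1),\dots,\sigma_T(k-1)$.

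Given the partitions, couple $(\sigma_T(1),\dots,\sigma_T(N-K))$ with a uniform sequence of distinct positions, one coordinate at a time. The expected probability that the coupling fails is at most $N^{3/2}(Q/K)^{T/2}$. This sequence determines $m\circ\sigma_T^{-1}$, because the remaining $K$ templates all belong to individual $M$. This proves (b).
\end{proof}

\end{document}
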